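# Robust and Sparse Estimation of Linear Regression Coefficients under Heavy Tails, with Error Linear in the Fraction of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $s$-sparse linear regression when covariates and noises are heavy-tailed and an adversary replaces $o$ of the $n$ samples. Known efficient estimators pay $\sqrt{o/n}$ for the outliers under finite kurtosis and unknown covariance. We give a polynomial-time estimator that needs only $q>2$ moments of the covariates and no moment of the noise. Once $n\ge \mathrm{poly}(s)\log d$, it estimates every coefficient with error $O(\sqrt{\log d/n}+o/n)$, which is optimal even for Gaussian data. In the $\ell_2$ norm, the cost of the outliers drops to $\min\{\sqrt{o/n},\sqrt s\,o/n\}$.

## 1 Introduction

Sparsity makes regression possible with far fewer samples than covariates, but the standard sparse estimators are fragile under heavy tails and outliers. Efficient estimators that resist both are now available [6, 11, 14, 16, 18]. This paper asks how much accuracy they must lose to the outliers.

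The uncontaminated samples are i.i.d. and follow
$$y_i=x_i^\top\beta^*+\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $\beta^*\in\mathbb R^d$ has at most $s$ non-zero entries. We observe pairs $(X_i,Y_i)$ that equal $(x_i,y_i)$ outside a set $\mathcal O$ with $|\mathcal O|\le o$. Under *strong contamination*, the set $\mathcal O$ and the new values may depend arbitrarily on all the samples. We call the contamination *noise-blind* if $(x_i,X_i)_{i\le n}$ is independent of $(\xi_i)_{i\le n}$. This case includes Huber's model, and it still lets the responses be corrupted adaptively. Throughout, $d\ge3$, $1\le s\le d$, $\delta\in(0,1)$ and $L=\log(d/\delta)$.

Sasai [16] constructed an efficient estimator with
$$\|\hat\beta-\beta^*\|_2\lesssim\sqrt{sL/n}+\sqrt{o/n}. \tag{1.2}$$
That result assumes finite kurtosis, bounded eighth moments of the coordinates, and $n\gtrsim\max\{s^2,\|\beta^*\|_1^2,\|\beta^*\|_1^4/s^2\}L$. Sasai and Fujisawa [18] removed the eighth moments and asked whether a tractable estimator can improve on $\sqrt{o/n}$. Liu and Novikov [11] removed the dependence on $\beta^*$. With $\varepsilon=o/n$, they obtain error $O(\sqrt\varepsilon)$ from $n\gtrsim s^2\log d/\varepsilon$ samples, assuming third moments in all directions and fourth moments of the coordinates.

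The known efficient improvements on $\sqrt\varepsilon$ need more structure. Some assume Gaussian or sub-Gaussian covariates with known covariance [1, 4, 12, 17]. Another [11] reaches $\varepsilon^{1-1/(2t)}$ from $n\gtrsim s^{2t}\log d/\varepsilon^{2t-1}$ samples, given a sum-of-squares certificate for the $2t$-th moments and $4t$ moments of the coordinates.

Our result is the following. Theorem 2.1 gives the precise and more general statement.

**Theorem 1.1.** *Suppose that the covariates have an unknown, well-conditioned covariance and satisfy $L_q$–$L_2$ norm equivalence for some $q\in(2,4]$. Suppose that the noise is independent of them and $\mathbb P(|\xi_i|\le\sigma)\ge1/2$. If $o\le cn$ and $n\ge Cs^{\max\{4,\,q/(q-2)\}}L$, then under strong contamination a polynomial-time estimator satisfies, with probability at least $1-\delta$,*
$$\|\hat\beta-\beta^*\|_\infty\le C\sigma\Big(\sqrt{\frac Ln}+\frac on\Big),\qquad \|\hat\beta-\beta^*\|_2\le C\sigma\Big(\sqrt{\frac{sL}n}+\min\Big\{\sqrt{\frac on},\ \sqrt s\,\frac on\Big\}\Big). \tag{1.3}$$
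*Under noise-blind contamination, $n\ge Cs^{q/(q-2)}L$ suffices. For finite kurtosis this reads $n\ge Cs^2L$.*

The first bound in (1.3) is minimax optimal. The second is of smaller order than (1.2) whenever $sL\ll o\ll n/s$. It keeps the outlier-free rate for up to $\sqrt{nL}$ outliers, whereas (1.2) keeps it for up to $sL$. In particular, the term $\sqrt{o/n}$, regarded as optimal in [16], is not optimal for independent noise when $o/n\ll 1/s$.

Nothing is lost at smaller sample sizes. For $q=4$, the same estimator satisfies (1.2) under strong contamination once $n\gtrsim s^2L$, with no condition on $\beta^*$. It has a non-trivial guarantee as soon as $n\gtrsim(s+\varepsilon^2s^2)L$.

The main idea is to learn, for each coordinate $j$, a *bounded* function $z_j(x)$ such that $\mathbb E z_j(x)x$ is nearly proportional to the basis vector $e_j$. We call it an instrument. Correlating $z_j$ with a bounded function of the residuals isolates the $j$-th coefficient, and each outlier moves this correlation by $O(1/n)$. The instrument and an initial estimate of $\beta^*$ are each accurate only to about $\sqrt\varepsilon$, but their errors enter as a product.

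Several ingredients are borrowed.

- Bounded-influence estimating equations are classical in fixed dimension [9].
- The correction step follows the debiased lasso [8, 19]. Our instrument program is the dual of the program in [8], with the square replaced by a Lipschitz loss. As in [8], the inverse covariance need not be sparse.
- The initial estimator follows [11, 16]. It combines coordinatewise clipping [7], semidefinite weighting [1], and differencing and Huber regression after filtering [15].
- We also use the usual downweighting filter [6], Gaussian rounding as in [5], and the small-ball method [13].

What is new is the construction of bounded instruments from contaminated heavy-tailed data, and the proof that an adversary who sees the noise cannot exploit them.

Some questions remain open. We do not improve the $\ell_2$ term $\sqrt{o/n}$ when $o/n\ge1/s$. There is evidence that efficient estimators need about $s^2$ samples when $o/n$ is constant [2, 11], but we do not know whether the exponents $4$ and $q/(q-2)$ are necessary. Our noise is i.i.d., whereas [11] allows any oblivious noise sequence.

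Section 2 presents the method and the main theorem. Section 3 states the key propositions and derives the theorem from them. Section 4 proves the propositions.

## 2 Method

**Algorithm 1 (ROBUST-INSTRUMENT-ESTIMATION).** The inputs are the data, $s$, $o$, $\delta$, the contamination model, and the parameters $q,K,\sigma$ of Assumption 2.1 below.

1. Run DIFFERENCING-AND-PRUNING.
2. Obtain $\hat w$ from COMPUTE-WEIGHT.
3. Obtain $\beta^0$ from INITIAL-REGRESSION. If condition (2.2) fails, return $2\sigma\beta^0$.
4. For $j=1,\dots,d$, obtain $\hat\omega_j$ from COMPUTE-INSTRUMENT.
5. Return $2\sigma$ times the output of CORRECTION.

The tuning constants $A_0,\dots,A_3$, $\kappa\in(0,1]$ and $c_0\in(0,\kappa^2]$ depend only on $K$. They are fixed in the proofs. We use the smooth Huber-type loss
$$H(t)=\sqrt{1+t^2},\qquad h=H'.$$
The function $h$ is odd, with $|h|\le1$, $0<h'\le1$ and $|h''|\le1$. The map $\mathcal T_s$ keeps the $s$ entries of largest absolute value and sets the others to zero. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry.

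### 2.1 DIFFERENCING-AND-PRUNING

Replace the data by the $\lfloor n/2\rfloor$ pairs
$$\big(X_{2i-1}-X_{2i},\ (Y_{2i-1}-Y_{2i})/(2\sigma)\big).$$
They follow (1.1) with symmetric noise and at most $o$ outliers, and noise-blindness is preserved. Except in Section 2.6, we now write $n$, $K$ and $\beta^*$ for $\lfloor n/2\rfloor$, $2K$ and $\beta^*/(2\sigma)$, and all samples are the differenced ones. Define
$$\varepsilon=\frac on,\qquad \mu=\sqrt{\frac Ln},\qquad \tau=\mu^{-2/q},\qquad \nu=\tau^2\mu^2,\qquad r(k)=\sqrt k\,\mu+\sqrt\varepsilon+\sqrt{\varepsilon k\nu}.$$
We will always have $\mu\le1$, so $\tau\mu\le1$ and $\mu\le\nu\le1$. Let $\tilde X_i$ be $X_i$ with every entry clipped to $[-\tau,\tau]$, and define $\tilde x_i$ in the same way.

### 2.2 COMPUTE-WEIGHT

Find $\hat w\in[0,1]^n$ and a symmetric matrix $U$ such that
$$\sum_i(1-\hat w_i)\le o,\qquad \|U\|_\infty\le A_0\nu,\qquad \frac1n\sum_i\hat w_i\tilde X_i\tilde X_i^\top\preceq K^2I+U. \tag{2.1}$$

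### 2.3 INITIAL-REGRESSION

With $\lambda_s=A_1r(s)/\sqrt s$, compute
$$\bar\beta\in\operatorname*{argmin}_\beta\ \frac1n\sum_i\hat w_iH(\tilde X_i^\top\beta-Y_i)+\lambda_s\|\beta\|_1,\qquad \beta^0=\mathcal T_s(\bar\beta).$$
The remaining steps are run when
$$s\nu\le c_0\quad\text{and}\quad\varepsilon\le c_0. \tag{2.2}$$

### 2.4 COMPUTE-INSTRUMENT

The target accuracy is
$$\rho=\begin{cases}\mu+\varepsilon+\min\{\sqrt s\,\mu,\ (s\mu/\kappa)^2\}&\text{under strong contamination},\\ \mu+\varepsilon&\text{under noise-blind contamination}.\end{cases}$$
Set
$$m=\Big\lceil\min\Big\{\frac{s^2}{\kappa^2},\frac s\rho\Big\}\Big\rceil,\quad \lambda_z=\frac{6K}{\sqrt m},\quad \alpha=\sqrt{\varepsilon+m\mu^2},\quad \gamma=\frac1{8K^2},\quad b=\frac{\gamma^3}2.$$

**Algorithm 2 (COMPUTE-INSTRUMENT for coordinate $j$).** Start from $w=\hat w$ and repeat the following steps.

1. Compute
$$\hat\omega\in\operatorname*{argmin}_\omega\ \frac1n\sum_iw_iH(\tilde X_i^\top\omega)-b\,e_j^\top\omega+\lambda_z\|\omega\|_1.$$
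2. Put $\hat G=\frac1n\sum_iw_ih(\tilde X_i^\top\hat\omega)\tilde X_i-be_j$. Let $J$ index its $\min\{m,d\}$ entries of largest absolute value.
3. With $t_i=(p_i\,\tilde X_i^\top M\tilde X_i)^{1/2}$, maximize $\frac1n\sum_iw_it_i$. The variables are $p\in[0,1]^n$ with $\sum_ip_i\le o$, and $M\succeq0$ supported on $J\times J$ with $\operatorname{Tr}M\le1$.
4. If the maximum is at most $A_2\alpha$, return $\hat\omega_j=\hat\omega$. Otherwise replace each $w_i$ by $w_i(1-t_i/t_{\max})$, where $t_{\max}=\max\{t_i:w_i>0\}$.

Step 3 is a concave maximization, because each $t_i$ is the geometric mean of two nonnegative linear functions. It is needed because an instrument may involve $m\gg s$ coordinates, which can be more than (2.1) controls. Every update turns a positive weight into zero, so there are at most $n+1$ rounds.

The instruments depend on the observed covariates only. We set them to zero if (2.1) or Step 1 has no solution.

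### 2.5 CORRECTION

Let $Z_i\in[-1,1]^d$ have entries $h(\tilde X_i^\top\hat\omega_j)$, and let $\hat a=\frac1n\sum_ih'(Y_i-X_i^\top\beta^0)$. Iterate
$$\beta^{t+1}=\mathcal T_s\Big(\beta^t+\frac1{\hat ab\,n}\sum_{i=1}^nZ_i\,h(Y_i-X_i^\top\beta^t)\Big). \tag{2.3}$$
The residuals here use the unclipped covariates. Stop at $T=1$ if $s\rho>\kappa^2$, and at $T=1+\lceil\log_2n\rceil$ otherwise. The $j$-th output coordinate is the point of $[\beta^T_j-A_3\rho,\ \beta^T_j+A_3\rho]$ nearest to $\beta^0_j$.

In total, the method solves $O(nd)$ semidefinite or second-order cone programs of polynomial size. As in [16], we treat such programs as solved exactly.

### 2.6 Results

This subsection refers to the original samples.

**Assumption 2.1.** There are $q\in(2,4]$, $K\ge1$ and $\sigma>0$ such that, with $\bar x=x_1-\mathbb Ex_1$:

(i) $\mathbb E|\bar x^\top v|\ge\|v\|_2$ and $\mathbb E(\bar x^\top v)^2\le K^2\|v\|_2^2$ for all $v$;

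(ii) $\mathbb E|\bar x_j|^q\le K^q$ for all $j$;

(iii) $\xi_i$ is independent of $x_i$, and $\mathbb P(|\xi_i|\le\sigma)\ge1/2$.

By Hölder's inequality, $L_q$–$L_2$ norm equivalence and a well-conditioned covariance imply (i) and (ii) after a rescaling of the covariates. Finite kurtosis is the case $q=4$.

**Theorem 2.1.** *Under Assumption 2.1, there are $c,C>0$ and tuning constants, all depending only on $K$, such that the output of Algorithm 1 has the following properties with probability at least $1-\delta$.*

*(a) If*
$$R_2:=\sqrt{\frac{sL}n}+\sqrt{\frac on}\Big(1+\sqrt s\,\Big(\frac Ln\Big)^{\frac12-\frac1q}\Big)\le c,$$
*then $\|\hat\beta-\beta^*\|_2\le C\sigma R_2$.*

*(b) If $n\ge Cs^{q/(q-2)}L$ and $o\le cn$, then*
$$\|\hat\beta-\beta^*\|_\infty\le C\sigma R_\infty,\qquad \|\hat\beta-\beta^*\|_2\le C\sigma\min\Big\{\sqrt{\frac{sL}n}+\sqrt{\frac on},\ \sqrt s\,R_\infty\Big\},$$
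*where*
$$R_\infty=\sqrt{\frac Ln}+\frac on+\min\Big\{\sqrt{\frac{sL}n},\ \frac{s^2L}n\Big\}.$$

*(c) Under noise-blind contamination, (b) holds with $R_\infty=\sqrt{L/n}+o/n$.*

**Remark 2.1.** The last term of $R_\infty$ is dominated by the others if $n\ge s^4L$, which gives Theorem 1.1. It is also dominated if $o\ge\min\{\sqrt{snL},s^2L\}$.

**Remark 2.2.** The rate $\sigma(\sqrt{L/n}+o/n)$ cannot be improved for $\delta\le1/10$, by standard arguments (compare [3]). Take $x_i\sim N(0,\frac\pi2I)$ and $\xi_i\sim N(0,\sigma^2)$. Testing among $0,te_1,\dots,te_d$ forces the first term. Given $x_i$, the laws of $y_i$ under $0$ and $te_1$ are within total variation $t|x_{i1}|/\sigma$. For $t=\sigma o/(10n)$, a coupling therefore turns one sample into the other by changing at most $o$ responses, with probability at least $0.9$. This forces the second term.

**Remark 2.3.** The formal theorem of [16] allows dependent noise. It assumes $\mathbb Ex_i=0$, $\mathbb E|\xi_i|\le\sigma$ and $\mathbb E[H_0'(\xi_i/B)x_i]=0$, where $H_0$ is Huber's loss. Part (a) extends to that setting, with $B$ in place of $\sigma$, whenever $B\ge32K^2\sigma$. Skip the differencing, multiply the responses by $2/B$, use the loss $2H_0(t/2)$, and return $B\beta^0/2$. Proposition 3.3 still applies, since it needs only a convex 1-Lipschitz loss that is strongly convex on $[-2,2]$. Its condition (3.5) follows from (3.2) and Markov's inequality.

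## 3 Key propositions

After differencing, a generic uncontaminated sample $(x,\xi)$ satisfies
$$\mathbb E|x^\top v|\ge\|v\|_2,\quad \mathbb E(x^\top v)^2\le K^2\|v\|_2^2,\quad \mathbb E|x_j|^q\le K^q,\quad \mathbb P(|\xi|\le1)\ge\tfrac14, \tag{3.1}$$
and $\xi$ is symmetric and independent of $x$. The first inequality follows from Jensen's inequality. For a unit vector $v$, the Paley–Zygmund inequality gives $\mathbb P(|x^\top v|\ge1/2)\ge1/(4K^2)$. Hence
$$\mathbb E\min\{|x^\top v|,1\}\ge\gamma. \tag{3.2}$$

We write $\mathbb P_n$ for the average over all $n$ uncontaminated samples, including those the adversary removed. The constants $c,C$ depend only on $K$. In particular, they do not depend on $\kappa$ or $c_0$, which are chosen last and in that order.

An event is *likely* if its probability is at least $1-2e^{-5L}$. The proofs use at most $10d^2$ likely events, so all of them hold with probability at least $1-\delta$. Propositions 3.2–3.5 are asserted on their intersection.

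**Proposition 3.1.** *(a) On an intersection of $d+d^2$ likely events,*
$$\max_j\#\{i:|x_{ij}|>\tau\}\le CL,\qquad \|\mathbb P_n\tilde x\tilde x^\top-\mathbb Exx^\top\|_\infty\le A_0\nu.$$

*(b) Fix $R>0$ and a function $g(t)=g(t;x,\xi)$ that is 1-Lipschitz in $t$ and vanishes at $t=0$. It is likely that*
$$\sup_{\|v\|_1\le R}\big|\mathbb P_ng(\tilde x^\top v)-\mathbb Eg(x^\top v)\big|\le CR\mu.$$

Call $w$ *admissible* if $0\le w_i\le\hat w_i$ for all $i$ and $\sum_i(1-w_i)\le3o$. Put $\bar w_i=1$ for $i\in\mathcal O$ and $\bar w_i=1-w_i$ otherwise. Define
$$D_w(v)=\frac1n\sum_{i\in\mathcal O}w_i|\tilde X_i^\top v|+\frac1n\sum_{i=1}^n\bar w_i|\tilde x_i^\top v|,\qquad N(v)=\|v\|_2+\sqrt\nu\,\|v\|_1.$$
The seminorm $D_w$ bounds the cost of passing from the weighted observations to the uncontaminated sample. Indeed, if $a_i,a_i'\in[-1,1]$ agree outside $\mathcal O$, then
$$\Big|\frac1n\sum_iw_ia_i\tilde X_i^\top v-\frac1n\sum_ia_i'\tilde x_i^\top v\Big|\le D_w(v). \tag{3.3}$$

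**Proposition 3.2.** *Problem (2.1) is feasible. For all $v$ and all admissible $w$,*
$$\mathbb P_n(\tilde x^\top v)^2\le CN(v)^2,\qquad D_w(v)\le C\sqrt\varepsilon\,N(v). \tag{3.4}$$

The next proposition treats both penalized programs. Fix non-random $\chi\in\{0,1\}$, $\theta,u^0\in\mathbb R^d$, $\lambda>0$, $k\ge1$, and a set $S\supseteq\operatorname{supp}u^0$ with $|S|\le k$. Define
$$F_w(u)=\frac1n\sum_iw_iH(\tilde X_i^\top u-\chi Y_i)-\theta^\top u+\lambda\|u\|_1,$$
$$\zeta=x^\top u^0-\chi y,\qquad \tilde\zeta=\tilde x^\top u^0-\chi y,\qquad G=\mathbb Eh(\zeta)x-\theta.$$

**Proposition 3.3.** *Let $\eta\ge0$ satisfy $\max\{\eta,A_1r(k)\}\le\lambda\sqrt k$ and $\eta+r(k)\le c$. Suppose that*
$$\mathbb E\big[\mathbf 1\{|\zeta|\le1\}\min\{|x^\top v|,1\}\big]\ge\gamma/4\quad\text{for all unit }v, \tag{3.5}$$
$$G^\top v+\lambda(\|u^0+v\|_1-\|u^0\|_1)\ge\tfrac\lambda2\|v_{S^c}\|_1-\eta\|v\|_2\quad\text{for all }v. \tag{3.6}$$
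*Then $F_w$ has a minimizer for every admissible $w$. Every minimizer $u^0+v$ satisfies*
$$\|v\|_2\le C(\eta+r(k)),\qquad \|v\|_1\le7\sqrt k\,\|v\|_2, \tag{3.7}$$
$$\mathbb P_n\big[\{h(\tilde\zeta+\tilde x^\top v)-h(\tilde\zeta)\}\tilde x^\top v\big]\ge c\|v\|_2^2, \tag{3.8}$$
$$\big|\mathbb P_nh(\tilde\zeta)\tilde x^\top v-\mathbb Eh(\zeta)x^\top v\big|\le C\sqrt k\,\mu\|v\|_2. \tag{3.9}$$

Let $a=\mathbb Eh'(\xi)$, so that $1/12\le h'(1)/4\le a\le1$. The central proposition says that each instrument is almost uncorrelated with the noise and almost isolates one coordinate.

**Proposition 3.4.** *Assume (2.2). For every $j$ and every $v$, the function $z_j(x)=h(\tilde x^\top\hat\omega_j)$ satisfies*
$$|\mathbb P_nz_jh(\xi)|\le C\rho, \tag{3.10}$$
$$\big|\mathbb P_nz_jh'(\xi)\tilde x^\top v-ab\,v_j\big|\le\lambda_z\|v\|_1+C\sqrt\rho\,N(v). \tag{3.11}$$

**Proposition 3.5.** *Assume (2.2), put $v^t=\beta^*-\beta^t$, and suppose that $\|v^0\|_2\le C\sqrt\rho$. There is $C_*$, depending only on $K$, such that for all $t\ge0$,*
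$$\|v^{t+1}\|_\infty\le C_*\Big(\max\Big\{\frac\kappa s,\sqrt{\frac\rho s}\Big\}\|v^t\|_1+\|v^t\|_2^2+\rho\Big). \tag{3.12}$$

### 3.1 Proof of the main theorem

#### 3.1.1 The initial estimator

Apply Proposition 3.3 with $\chi=1$, $\theta=0$, $u^0=\beta^*$, $S=\operatorname{supp}\beta^*$, $k=s$, $\lambda=\lambda_s$ and $\eta=\lambda_s\sqrt s$. Here $\zeta=-\xi$, so symmetry and independence give $G=0$. Condition (3.5) follows from (3.1), (3.2) and independence. Condition (3.6) follows from
$$\|\beta^*+v\|_1-\|\beta^*\|_1\ge\|v_{S^c}\|_1-\sqrt s\|v\|_2.$$
Thus $\|\bar\beta-\beta^*\|_2\le Cr(s)$ when $r(s)\le c$.

The vector $\mathcal T_s(u)$ is a nearest $s$-sparse vector to $u$ in both $\ell_2$ and $\ell_\infty$. By the triangle inequality, $\mathcal T_s$ at most doubles the distance to $\beta^*$ in either norm. Therefore
$$\|v^0\|_2\le Cr(s). \tag{3.13}$$
Since $r(s)$ is of the order of $R_2$, this proves (a) when (2.2) fails.

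#### 3.1.2 The iteration

Assume (2.2). Then $s\mu^2\le\mu$, so $r(s)\le3\sqrt\rho$ and $\|v^0\|_2\le C\sqrt\rho$. Every $v^t$ is $2s$-sparse. Write $\Delta_t=\|v^t\|_\infty$.

If $s\rho>\kappa^2$, the maximum in (3.12) equals $\sqrt{\rho/s}$. Since $\|v^0\|_1\le C\sqrt{s\rho}$, we get $\Delta_1\le C\rho$.

If $s\rho\le\kappa^2$, the maximum equals $\kappa/s$, and (3.12) gives
$$\Delta_1\le C\big(\kappa\sqrt{\rho/s}+\rho\big)\le C_2\kappa^2/s.$$
Fix $\kappa=1/\max\{1,C_2,8C_*\}$. Then $\Delta_1\le\kappa/s$. Whenever $\Delta_t\le\kappa/s$, we have
$$\Delta_{t+1}\le C_*(2\kappa\Delta_t+2s\Delta_t^2+\rho)\le\tfrac12\Delta_t+C_*\rho\le\kappa/s.$$
By induction, $\Delta_T\le1/n+2C_*\rho$.

In both cases, $\Delta_T\le A_3\rho$ for a suitable $A_3$.

#### 3.1.3 The final projection

The $j$-th interval in CORRECTION contains $\beta_j^*$. So the $j$-th output coordinate has error at most $\min\{|v^0_j|,2A_3\rho\}$. The $\ell_\infty$ error is therefore at most $2A_3\rho$, and the $\ell_2$ error is at most
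$$\min\{\|v^0\|_2,\ 2A_3\sqrt{2s}\,\rho\}.$$
With (3.13), this completes (a). The hypotheses of (b) imply (2.2), and $\rho$ is of the order of $R_\infty$ now that $\kappa$ is fixed. Multiplying by $2\sigma$ proves (b) and (c). ∎

## 4 Proofs

### 4.1 Proof of Proposition 3.1

Since $\tau^{-q}=\mu^2$ and $\tau\mu\le1$, the moment bound in (3.1) gives
$$\mathbb P(|x_j|>\tau)\le K^q\mu^2,\qquad \mathbb E|x_j-\tilde x_j|\le K^q\tau\mu^2\le K^q\mu,\qquad \mathbb E\tilde x_j^4\le K^q\tau^4\mu^2. \tag{4.1}$$

(a) The number of clipped entries in a column is binomial with mean at most $K^qL$. By Bernstein's inequality, it is likely to be at most $CL$.

Each product $\tilde x_j\tilde x_l$ is bounded by $\tau^2$ and has variance at most $K^q\tau^4\mu^2$. By the same inequality, its average is likely to be within $C\tau^2\mu^2=C\nu$ of its mean. Finally, Hölder's inequality gives
$$\mathbb E|x_jx_l-\tilde x_j\tilde x_l|\le\mathbb E|x_jx_l|\big(\mathbf 1\{|x_j|>\tau\}+\mathbf 1\{|x_l|>\tau\}\big)\le2K^2(K^q\mu^2)^{1-2/q}=2K^q\nu.$$
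This fixes $A_0$.

(b) By (4.1), replacing $\mathbb Eg(x^\top v)$ with $\mathbb Eg(\tilde x^\top v)$ costs at most $K^qR\mu$. Let $W$ be the resulting centered supremum. Let $p=5L$, and let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle [10, Lemma 6.3 and Theorem 4.12], applied with the convex function $t\mapsto t^p$, give
$$\|W\|_{L_p}\le4\Big\|\sup_{\|v\|_1\le R}\Big|\frac1n\sum_i\epsilon_i\tilde x_i^\top v\Big|\Big\|_{L_p}\le4Rd^{1/p}\max_j\Big\|\frac1n\sum_i\epsilon_i\tilde x_{ij}\Big\|_{L_p}.$$
By Bernstein's inequality, the last norm is at most $C(K\sqrt{p/n}+\tau p/n)\le C\mu$. Also $d^{1/p}\le e$. Markov's inequality gives $\mathbb P(W>e\|W\|_{L_p})\le e^{-5L}$. ∎

### 4.2 Proof of Proposition 3.2

Let $U=\mathbb P_n\tilde x\tilde x^\top-\mathbb Exx^\top$. Then $\|U\|_\infty\le A_0\nu$ and $\mathbb P_n\tilde x\tilde x^\top\preceq K^2I+U$. So $U$ and the indicator vector of $\mathcal O^c$ satisfy (2.1).

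Any matrix with $\|U\|_\infty\le A_0\nu$ has $v^\top Uv\le A_0\nu\|v\|_1^2$. Hence both $\mathbb P_n(\tilde x^\top v)^2$ and $\frac1n\sum_i\hat w_i(\tilde X_i^\top v)^2$ are at most $CN(v)^2$. For admissible $w$, we have $\sum_{i\in\mathcal O}w_i\le o$ and $\sum_i\bar w_i^2\le4o$. Applying the Cauchy–Schwarz inequality to each sum in $D_w$ finishes the proof. ∎

### 4.3 Proof of Proposition 3.3

**The gradient.** By (4.1), $\mathbb P(\zeta\ne\tilde\zeta)\le K^qk\mu^2$. This bound does not involve the size of $u^0$, which is why no condition on $\beta^*$ is needed. Apply Proposition 3.1(b) to $g(t)=h(\tilde\zeta)t$ with $R=1$, and use Cauchy–Schwarz on the event $\{\zeta\ne\tilde\zeta\}$. For all $v$, this gives
$$\big|\mathbb P_nh(\tilde\zeta)\tilde x^\top v-\mathbb Eh(\zeta)x^\top v\big|\le C\mu\|v\|_1+C\sqrt k\,\mu\|v\|_2. \tag{4.2}$$

**The cone condition.** Let $V=\{v:F_w(u^0+v)\le F_w(u^0)\}$, and define
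$$\mathcal B(v)=\mathbb P_n\big[H(\tilde\zeta+\tilde x^\top v)-H(\tilde\zeta)-h(\tilde\zeta)\tilde x^\top v\big]\ge0.$$
The difference quotients of $H$ lie in $[-1,1]$, so (3.3) applies to the increments of the loss. Combining it with (3.4), (3.6) and (4.2), we obtain for $v\in V$
$$\mathcal B(v)+\tfrac\lambda2\|v_{S^c}\|_1\le\eta\|v\|_2+C_1r(k)\big(\|v\|_2+\|v\|_1/\sqrt k\big),$$
where $C_1$ depends only on $K$. Set $A_1=4C_1$. Since $\|v_S\|_1\le\sqrt k\|v\|_2$, it follows that
$$\mathcal B(v)+\tfrac\lambda4\|v_{S^c}\|_1\le(\eta+2C_1r(k))\|v\|_2\le\tfrac32\lambda\sqrt k\,\|v\|_2. \tag{4.3}$$
Thus $\|v\|_1\le7\sqrt k\|v\|_2$ on $V$. With (4.2), this gives (3.9).

**The curvature.** Apply Proposition 3.1(b) to $g(t)=\mathbf 1\{|\tilde\zeta|\le1\}\min\{|t|,1\}$ with $R=7\sqrt k$. By (3.5), every unit vector $u$ with $\|u\|_1\le R$ satisfies
$$\mathbb P_ng(\tilde x^\top u)\ge\gamma/4-K^qk\mu^2-C\sqrt k\,\mu\ge\gamma/8.$$
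For $|t_0|\le1$ and all $t$,
$$H(t_0+t)-H(t_0)-h(t_0)t\ge\tfrac12h'(2)\min\{|t|,1\}^2.$$
Let $v\in V$ with $0<\|v\|_2\le1$, and put $u=v/\|v\|_2$. Then $g(\tilde x^\top v)\ge\|v\|_2\,g(\tilde x^\top u)$. Jensen's inequality now gives
$$\mathcal B(v)\ge\tfrac12h'(2)(\gamma/8)^2\|v\|_2^2.$$
By (4.3), $\|v\|_2\le C(\eta+r(k))<1$.

The set $V$ is closed and convex, contains $0$, and misses the unit sphere. So it lies inside the unit ball. A minimizer therefore exists, and every minimizer satisfies (3.7). By convexity of $H$, the left side of (3.8) is at least $\mathcal B(v)$, which proves (3.8). ∎

### 4.4 Proof of Proposition 3.4

Under (2.2) with $c_0$ small, $\rho\le3c_0\le1$, and so $m\le2\min\{s^2/\kappa^2,s/\rho\}$. Using $c_0\le\kappa^2$, we get $m\mu^2\le2c_0$ and $\varepsilon m\nu\le2c_0$. Hence
$$r(m)\le4\sqrt{c_0}. \tag{4.4}$$
Under strong contamination, either $\rho\ge\sqrt s\mu$ or $\rho\ge(s\mu/\kappa)^2$. Each implies $m\mu^2\le2\rho$. In that model, therefore,
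$$\alpha^2\le3\rho. \tag{4.5}$$
Fix a coordinate $j$.

#### 4.4.1 A population instrument

The function $\mathbb EH(x^\top\omega)-b\,e_j^\top\omega+\lambda_z\|\omega\|_1$ is at least $(1-b)\|\omega\|_2$, so it has a minimizer $\omega^0$. The vector $G=\mathbb Eh(x^\top\omega^0)x-be_j$ satisfies
$$-G\in\lambda_z\,\partial\|\omega^0\|_1. \tag{4.6}$$
We check the conditions of Proposition 3.3 with $\chi=0$, $\theta=be_j$, $u^0=\omega^0$, $k=m$, $\lambda=\lambda_z$ and $\eta=0$.

Since $|h|\le1$, we have $\|G\|_2\le K+b\le2K$. Thus $S=\{l:|G_l|>\lambda_z/2\}$ has at most $m$ elements. By (4.6), $S$ contains the support of $\omega^0$. Also by (4.6), each coordinate in $S$ contributes a nonnegative amount to the left side of (3.6). Each $l\notin S$ contributes at least $\lambda_z|v_l|/2$. So (3.6) holds.

Put $R_0=\|\omega^0\|_2$. We use $th(t)\ge\min\{t^2,|t|\}/\sqrt2$, then (3.2) with Jensen's inequality, and finally (4.6):
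$$\frac{\gamma^2}{\sqrt2}\min\{R_0^2,R_0\}\le\mathbb E\,h(x^\top\omega^0)x^\top\omega^0\le bR_0.$$
Hence $R_0\le\gamma/\sqrt2$, and $\mathbb P(|x^\top\omega^0|>1)\le K^2\gamma^2/2=\gamma/16$. With (3.2), this proves (3.5).

The remaining conditions follow from (4.4) and $\lambda_z\sqrt m=6K$. So Proposition 3.3 applies in every round in which $w$ is admissible.

#### 4.4.2 The weights stay admissible

We first show that, for all $m$-sparse $v$ and all $u\in[0,1]^n$ with $\sum_iu_i^2\le4o$,
$$\frac1n\sum_iu_i|\tilde x_i^\top v|\le C_3\alpha\|v\|_2. \tag{4.7}$$
Let $g(t)=\max_{0\le u\le1}(u|t|-u^2/\alpha)$. This function is 1-Lipschitz, and $0\le g(t)\le\alpha t^2/4$. For unit $v$, Proposition 3.1(b) with $R=\sqrt m$ bounds the left side of (4.7) by
$$\frac{4\varepsilon}\alpha+\mathbb P_ng(\tilde x^\top v)\le4\alpha+\frac{K^2\alpha}4+C\sqrt m\,\mu\le C_3\alpha.$$

Now take any $(p,M)$ that is feasible in Step 3. Let $\Gamma\sim N(0,M)$. This vector is $m$-sparse, and $\mathbb E\|\Gamma\|_2\le1$. By (4.7),
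$$\frac1n\sum_{i\notin\mathcal O}w_it_i\le\sqrt{\frac\pi2}\ \mathbb E_\Gamma\frac1n\sum_i\sqrt{p_i}\,|\tilde x_i^\top\Gamma|\le2C_3\alpha.$$
Set $A_2=4C_3$. Whenever the weights are updated, we then have $\sum_{i\notin\mathcal O}w_it_i\le\sum_{i\in\mathcal O}w_it_i$. So each update removes at least as much weight from $\mathcal O$ as from its complement. The updates together remove at most $2o$, and $w$ stays admissible.

From now on, $w$, $J$ and $\hat G$ refer to the last round. For a unit vector $v$ supported on $J$, the pair $(p,M)=(\mathbf 1_{\mathcal O},vv^\top)$ is feasible. The stopping rule bounds the first sum in $D_w(v)$, and (4.7) bounds the second. Thus
$$D_w(v)\le C\alpha\|v\|_2\quad\text{whenever }\operatorname{supp}v\subseteq J. \tag{4.8}$$

#### 4.4.3 Accuracy of the learned instrument

We first bound $\hat G$ outside $J$. Apply Proposition 3.1(b) to $g(t)=|t|$ with $R=\sqrt m$. For a unit vector $u$ supported on $J$, (3.3), (3.4) and (4.4) give
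$$|\hat G^\top u|\le b+\mathbb P_n|\tilde x^\top u|+D_w(u)\le b+K+Cr(m)\le3K.$$
Since $J$ holds the $m$ largest entries, $|\hat G_l|\le3K/\sqrt m=\lambda_z/2$ for every $l\notin J$.

Put $v=\hat\omega-\omega^0$. Optimality gives $-\hat G\in\lambda_z\partial\|\hat\omega\|_1$. With (4.6) and monotonicity of the subdifferential, this yields $(\hat G_l-G_l)v_l\le0$ for all $l$. For $l\notin J$ we have $\hat\omega_l=0$, and therefore $-G_lv_l=G_l\omega^0_l=-\lambda_z|v_l|$. Consequently,
$$(\hat G-G)^\top v\le-\tfrac{\lambda_z}2\|v_{J^c}\|_1. \tag{4.9}$$
Apply (4.8) to $v_J$ and (3.4) to $v_{J^c}$. Since $C\sqrt{\varepsilon\nu}\le Cr(m)/\sqrt m\le\lambda_z/2$, we get
$$D_w(v)\le C\alpha\|v\|_2+\tfrac{\lambda_z}2\|v_{J^c}\|_1. \tag{4.10}$$

Let $z^0(x)=h(\tilde x^\top\omega^0)$ and $Q=\mathbb P_n[(z_j-z^0)\tilde x^\top v]$. By (3.3) and (3.9), and then by adding (4.9) and (4.10),
$$Q\le(\hat G-G)^\top v+D_w(v)+C\sqrt m\,\mu\|v\|_2\le C\alpha\|v\|_2.$$
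On the other hand, $Q\ge c\|v\|_2^2$ by (3.8). Also $Q\ge\mathbb P_n(z_j-z^0)^2$, because $h$ is increasing and 1-Lipschitz. Hence $\|v\|_2\le C\alpha$, and with (3.7) we conclude that
$$\|\hat\omega-\omega^0\|_1\le C_4\sqrt m\,\alpha,\qquad \mathbb P_n(z_j-z^0)^2\le C\alpha^2. \tag{4.11}$$

#### 4.4.4 Correlation with the noise

Now let $v$ be arbitrary. Since $\|\hat G\|_\infty\le\lambda_z$, (3.3) and (3.4) give
$$|\mathbb P_nz_j\tilde x^\top v-bv_j|\le\lambda_z\|v\|_1+C\sqrt\varepsilon\,N(v).$$
As $0<a\le1$, it remains to prove (3.10) and
$$\big|\mathbb P_nz_j\{h'(\xi)-a\}\tilde x^\top v\big|\le C\sqrt\rho\,N(v). \tag{4.12}$$
We will use $\mu\|v\|_1\le\sqrt\rho\,N(v)$, which holds because $\mu\le\min\{\rho,\nu\}$.

*Strong contamination.* The function $z^0$ is non-random, and $\mathbb Ez^0h(\xi)=0$. By Hoeffding's inequality, it is likely that $|\mathbb P_nz^0h(\xi)|\le C\mu$. Apply Proposition 3.1(b) with $R=C_4\sqrt m\,\alpha$ to
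$$g(t)=h(\xi)\{h(\tilde x^\top\omega^0+t)-h(\tilde x^\top\omega^0)\},$$
for which $\mathbb Eg(x^\top u)=0$ for all $u$. The bound is uniform over the $\ell_1$ ball. By (4.11), it applies to $\hat\omega-\omega^0$, however that vector depends on the noise. With (4.5), we get
$$|\mathbb P_n(z_j-z^0)h(\xi)|\le C\sqrt m\,\mu\,\alpha\le C\alpha^2\le C\rho.$$
This proves (3.10).

Next, Proposition 3.1(b) for $g(t)=z^0\{h'(\xi)-a\}t$ gives
$$\big|\mathbb P_nz^0\{h'(\xi)-a\}\tilde x^\top v\big|\le C\mu\|v\|_1.$$
By Cauchy–Schwarz, (3.4) and (4.11), replacing $z^0$ with $z_j$ costs at most $C\alpha N(v)$. With (4.5), this proves (4.12).

*Noise-blind contamination.* Condition on $(x_i,X_i)_{i\le n}$. This fixes $z_j$ and leaves the law of the noise unchanged. By Hoeffding's inequality, the following events are likely:
$$|\mathbb P_nz_jh(\xi)|\le C\mu,\qquad \big|\mathbb P_nz_j\{h'(\xi)-a\}\tilde x_l\big|\le C\mu(\mathbb P_n\tilde x_l^2)^{1/2}\quad(l=1,\dots,d).$$
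Since $\mathbb P_n\tilde x_l^2\le C$ by (3.4), both (3.10) and (4.12) follow. ∎

### 4.5 Proof of Proposition 3.5

Write $v=v^t$. It is $2s$-sparse, so (2.2) gives $N(v)\le3\|v\|_2$. Let
$$\Psi_j=\frac1n\sum_iZ_{ij}\,h(Y_i-X_i^\top\beta^t).$$
All summands lie in $[-1,1]$. So replacing the observations by the uncontaminated samples changes $\Psi_j$ by at most $2\varepsilon$. By Proposition 3.1(a), $x_i^\top v\ne\tilde x_i^\top v$ for at most $CsL$ indices, and $sL/n=s\mu^2\le\mu$. Therefore
$$\big|\Psi_j-\mathbb P_nz_jh(\xi+\tilde x^\top v)\big|\le C\rho.$$
Expand $h$ to first order around $\xi$. The remainder is at most $\frac12\mathbb P_n(\tilde x^\top v)^2\le C\|v\|_2^2$. Proposition 3.4 and the inequality $2\sqrt\rho\|v\|_2\le\rho+\|v\|_2^2$ then give
$$|\Psi_j-ab\,v_j|\le\lambda_z\|v\|_1+C(\rho+\|v\|_2^2). \tag{4.13}$$

By Hoeffding's inequality, it is likely that $|\mathbb P_nh'(\xi)-a|\le C\mu$. The same two replacements, together with $|h''|\le1$, yield
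$$|\hat a-a|\le C\rho+\mathbb P_n|\tilde x^\top v^0|\le C\sqrt\rho.$$
Thus $\hat a\ge1/16$ when $c_0$ is small. By (4.13),
$$\Big|\beta^t_j+\frac{\Psi_j}{\hat ab}-\beta^*_j\Big|\le\frac{|\Psi_j-ab\,v_j|}{\hat ab}+\frac{|a-\hat a|}{\hat a}|v_j|\le C\big(\lambda_z\|v\|_1+\|v\|_2^2+\rho\big).$$
The map $\mathcal T_s$ at most doubles this bound. Since $\lambda_z\le6K\max\{\kappa/s,\sqrt{\rho/s}\}$, (3.12) follows. ∎
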